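\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem (Informal)}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RIP}{\mathrm{RIP}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Every-case hardness of RIP certification:\\ the sharp sum-of-squares trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random $n\times p$ matrix has the restricted isometry property (RIP) of order $k$ and distortion $\theta$ once $n\gtrsim k\log(p)/\theta^2$. The best known way to certify this takes time $p^{d}$, with $d\approx k^2/(n\theta^2)$. One might hope to do better with a stronger certifier, or with a matrix designed to be easy to certify. We show that neither helps in the sum-of-squares hierarchy. If $p$ is a large enough power of $n$, then \emph{every} matrix with polynomially fewer than $k^{3/2}/\theta^2$ rows needs certificates of degree $k^2/(\theta^2n^{1+\eps})$. For matrices of nearly optimal coherence, no restriction on the number of rows is needed. Sub-Gaussian matrices attain the bound, so its exponent is exact. The proof uses no planted model. It constructs a square root of the moment matrix as a formal power series.
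\end{abstract}

\section*{Introduction}

A $k$-sparse vector $\beta\in\R^p$ can be recovered stably and efficiently from noisy observations of $X\beta\in\R^n$ when the design $X$ is a restricted isometry \citep{CT05}. Random designs have this property with about $k\log(p)/\theta^2$ rows, where $\theta$ is the distortion. Someone who holds one particular design would like a proof that it does, and deciding the property is NP-hard \citep{BDMS13}.

\citet{WBP16} asked for less: a \emph{certifier} that never accepts a bad matrix and accepts most random ones. They observed that an efficient certifier, together with a distribution on which it succeeds, would give a Las Vegas construction of RIP matrices. Under an assumption on planted dense subgraphs, they ruled out such couples uniformly over $n\gg k^{1+\alpha}\log(p)/\theta^2$, for each $\alpha<1$. Their result concerns independent sub-Gaussian entries and vanishing distortion.

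Two questions follow. How expensive is certification exactly? And since the designer is free to choose the distribution, can dependent entries or algebraic structure make it cheaper? We answer both for the sum-of-squares hierarchy. Its $d$th level is a semidefinite program of size $p^{O(d)}$, and it captures the coherence bound as well as the subexponential certifier of \citet{KZ14}.

\begin{theorem*}
Let $p$ be a large power of $n$, and let $n\approx k^{1+\alpha}/\theta^2$ with $0<\alpha<1$. A sub-Gaussian matrix is certified to be RIP at level about $k^{1-\alpha}$, and at no polynomially smaller level. The same lower bound holds for every matrix of nearly optimal coherence. If $\alpha<1/2$, it holds for every matrix.
\end{theorem*}

Thus for $\alpha<1/2$ no design is substantially easier to certify than a random one. As the number of rows approaches the optimum, the level needed becomes $k^{1-o(1)}$, which is essentially the cost of checking every support. The result is unconditional and allows constant distortion.

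The trade-off $k^2/n$ was predicted by \citet{DKWB21}. They bounded a low-degree likelihood ratio for Gaussian matrices with constant distortion, and noted that their argument does not easily extend to other ensembles. For sum-of-squares itself, \citet{MW15} proved degree four lower bounds for sparse principal component analysis. \citet{PR20} reached degree $p^{c\eps}$ for Gaussian matrices with $n\le k^{2-\eps}/\theta^2$, with an unspecified constant $c$ and with constraints that hold approximately. These results cover narrower matrices than ours, but they do not determine the exponent of the sum-of-squares degree, and they rely on the randomness of the matrix. On the side of constructions, \citet{BDFKK11} first passed $k=\sqrt n$, and \citet{KM26} reached $k=n^{2/3-o(1)}$, both with $p$ only slightly larger than $n$. The latter also showed that, for any matrix with $p/n\to\infty$, arguments using only the absolute values of the Gram entries stop at $k=n^{2/3}$. Our bound for arbitrary matrices starts at the same sparsity. It shows that for wide matrices and constant distortion, any sum-of-squares argument that goes polynomially further needs degree at least $n^{1/3}$.

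Section~\ref{S:rip} fixes notation. Section~\ref{S:cert} defines the certificates and gives the upper bound. The main result and the ideas of its proof are in Section~\ref{S:hard}. Appendix~\ref{S:main} contains the main proofs and Appendix~\ref{S:aux} the auxiliary ones.

\section{Restricted Isometries}\label{S:rip}

\subsection{Formulation}

\begin{definition}
For $\theta\in(0,1)$, we write $X\in\RIP_{n,p}(k,\theta)$ if $X\in\R^{n\times p}$ and $\bigl|\|Xu\|_2^2-1\bigr|\le\theta$ for all unit vectors $u$ with at most $k$ non-zero entries.
\end{definition}

Columns are indexed by $x,y\in[p]=\{1,\dots,p\}$. Let $H$ be the matrix $X^\top X$ with its diagonal set to zero. The \emph{coherence} of $X$, and the mean square correlation of a set $P$ of columns, are
\[
\mu(X)=\max_{x,y}|H_{xy}|,\qquad v(P)=\frac1{|P|^2}\sum_{x,y\in P}H_{xy}^2 .
\]
If $X\in\RIP_{n,p}(k,\theta)$, then $k\le n$ and $\|H_{UU}\|_{\mathrm{op}}\le2\theta$ for $|U|\le k$. For a symmetric matrix $K$ we also use
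\[
\|K\|_{\flat,D}=\max_{1\le|U|\le D}\ \max_{a,f\in[-1,1]^U}\frac{a^\top K_{UU}f}{|U|},
\]
a variant of the flat RIP constant of \citet{BDFKK11}.

\subsection{Random designs}

Fix a sub-Gaussian distribution $Q$ with mean zero and variance one. We call $X$ a \emph{$Q$-random matrix} if the entries of $\sqrt n X$ are independent with law $Q$. By \citet[Proposition~1]{WBP16}, there is a constant $C_Q$ such that, with probability tending to one as $p\to\infty$,
\begin{equation}\label{E:random}
X\in\RIP_{n,p}\Bigl(d,\,C_Q\sqrt{d\log(p)/n}\Bigr),
\end{equation}
for any $d=d_p$ that makes this distortion less than one. Taking $d=2$ gives $\mu(X)\le C_Q\sqrt{2\log(p)/n}$.

\section{Certification by Sums of Squares}\label{S:cert}

\subsection{Certificates and pseudo-expectations}

Sparse unit vectors are described by the following \emph{axioms} in variables $u,s\in\R^p$:
\begin{equation}\label{E:axioms}
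s_x^2-s_x=0,\qquad s_xu_x-u_x=0,\qquad \sum_xs_x-k=0,\qquad \|u\|_2^2-1=0 .
\end{equation}

\begin{definition}
A \emph{level $d$ certificate} for $X\in\RIP_{n,p}(k,\theta)$ writes each of the two polynomials $\theta\pm(\|Xu\|_2^2-1)$ as a sum of squares plus polynomial multiples of the axioms, every term having degree at most $2d$. We denote by $d^*(X)$ the least level of a certificate, with $d^*(X)=\infty$ if there is none.
\end{definition}

The certificate may depend on $X$ in any way, and its coefficients need not be bounded or computable. Accepting $X$ when $d^*(X)\le d$ gives a certifier that makes no false claims.

A \emph{level $d$ pseudo-expectation} is a linear functional $\pE$ on polynomials of degree at most $2d$ that has $\pE1=1$, is non-negative on squares, and vanishes on multiples of the axioms. If one of them has $\pE\|Xu\|_2^2>1+\theta$, then $d^*(X)>d$.

\subsection{An upper bound}

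The algorithm of \citet{KZ14} checks all supports of size $d$ and extrapolates to size $k$. This is a sum-of-squares argument; see also \citet{DKNS20}. We include the short proof.

\begin{proposition}\label{P:upper}
If $2\le d\le k$ and $X\in\RIP_{n,p}(d,\theta d/(5k))$, then $d^*(X)\le d+1$. Consequently there is a constant $C_Q'$ such that, for $k\ge2$ and $n\ge C_Q'k\log(p)/\theta^2$, a $Q$-random matrix satisfies
\[
d^*(X)\le 3+C_Q'\,\frac{k^2\log p}{n\theta^2}
\]
with probability tending to one.
\end{proposition}

\section{Hardness for Every Design}\label{S:hard}

\subsection{Main result}

\begin{theorem}\label{T:main}
There is an absolute constant $C_0$ such that the following holds for all $\eps\in(0,1)$ and $n\ge n_0(\eps)$. Let $p\ge n^{C_0/\eps^2}$, $k\ge2$, $0<\theta\le0.99$ and $X\in\RIP_{n,p}(k,\theta)$. Suppose that
\begin{equation}\label{E:hyp}
n^{1+\eps}\le\frac{k^{3/2}}{\theta^2}\qquad\text{or}\qquad n^{1+\eps}\le\frac{k}{\theta\,\mu(X)} .
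\end{equation}
Then for every integer $1\le d\le k^2/(\theta^2n^{1+\eps})$ there is a level $d$ pseudo-expectation with $\pE\|Xu\|_2^2\ge1+\theta n^{\eps/6}$. In particular,
\[
d^*(X)>\frac{k^2}{\theta^2n^{1+\eps}} .
\]
\end{theorem}

Any constant below one could replace $0.99$. Together with Proposition~\ref{P:upper}, the theorem determines the cost of certification for the best design and for a random one.

\begin{corollary}\label{C:sharp}
Fix $\eps\in(0,1)$ and $Q$, and let $n\to\infty$ with $n^{C_0/\eps^2}\le p\le e^{n^{\eps}}$, $k\ge2$, $\theta\le0.99$ and $n\ge C_Q'k\log(p)/\theta^2$. Put $\Delta=k^2/(n\theta^2)$.
\begin{enumerate}
\item[(i)] If $n^{1+\eps}\le k^{3/2}/\theta^2$, then for large $n$,
\[
n^{-\eps}\Delta\le\min_{X\in\R^{n\times p}}d^*(X)\le3+C_Q'\Delta\log p .
\]
\item[(ii)] For large $n$, every matrix with $\mu(X)\le n^{-1/2+\eps}$ has $d^*(X)\ge n^{-4\eps}\Delta$. A $Q$-random matrix has, with probability tending to one,
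\[
n^{-4\eps}\Delta\le d^*(X)\le3+C_Q'\Delta\log p .
\]
\end{enumerate}
\end{corollary}

Part (i) applies to every distribution on matrices, including point masses. It therefore constrains every Las Vegas or deterministic construction whose guarantee is a sum-of-squares certificate. The lower bound in part (ii) also covers structured incoherent designs, such as random rows of a Hadamard matrix or the words of a dual BCH code.

\subsection{Ingredients of the proof}

From now on $\eps$ is fixed, $n$ is large in terms of $\eps$, and
\begin{equation}\label{E:param}
L=n^{\eps/20},\qquad r=\lfloor140/\eps\rfloor,\qquad q=n^{8r+20}.
\end{equation}
Note that $L^{r+1}\ge n^7$. The first ingredient finds $q$ columns whose small submatrices behave, on flat vectors, like those of a random matrix.

\begin{proposition}\label{P:flat}
Let $X\in\RIP_{n,p}(k,\theta)$ with $p\ge n^{C_0/\eps^2}$, $k\ge2$ and $\theta\le0.99$. Put $\mu=\min\{\mu(X),\theta/\sqrt k\}$ and let $1\le D\le n$. There is a set $V$ of $q$ columns such that
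\[
\|H_{VV}\|_{\flat,D}\le L\Bigl(\sqrt{v(V)D}+\mu+\theta D/k\Bigr).
\]
\end{proposition}

The proof combines Maurey's empirical method \citep{Pis81} with a fingerprint count in the style of \citet{KW82}. The square root of $D$ is what makes the final exponent sharp.

The second ingredient is the heart of the paper. It turns this local condition into a moment matrix that is positive up to an exponentially small error.

\begin{proposition}\label{P:moments}
Let $Y_1,\dots,Y_q\in\R^n$ satisfy $\|Y_x\|_2^2\le n$, and let $K$ be their Gram matrix with the diagonal set to zero. Suppose that $4\le D\le n/2$, $\|K\|_{\flat,D}\le L^{-3}$ and $0<\rho\le n/q$. Then there are numbers $w_T$ and vectors $\xi_T$ in a real inner product space, indexed by $T\subseteq[q]$, such that
\begin{enumerate}
\item[(a)] $|w_{T\cup T'}-\ip{\xi_T}{\xi_{T'}}|\le8n^{-D}$ for all $T,T'$;
\item[(b)] $w_T=0$ if $2|T|>D$, and otherwise, with $K(T)=\sum_{\{x,y\}\subseteq T}K_{xy}$,
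\[
\bigl|w_T-\rho^{|T|}e^{K(T)}\bigr|\le n^{-5}(e^4\rho)^{|T|}.
\]
\end{enumerate}
\end{proposition}

The weights $\rho^{|T|}e^{K(T)}$ favour positively correlated columns. They are an analogue of the moments of \citet{FK03} for cliques, which are known to lose positivity unless they are corrected. \citet{BHKKMP19} obtained the corrections from a planted model, and proved positivity by an approximate factorization using norm bounds for random matrices. Neither tool is available for a fixed matrix.

We instead write the corrected moments as exact inner products of formal power series in $\sqrt\rho$. These series cannot be truncated as they stand, because about $q\rho\gg D$ columns contribute. We apply a formal orthogonal transformation, similar in spirit to that of \citet{SW66} in perturbation theory. It preserves all inner products and cancels the leading contribution of each column outside $T$. A column that survives either takes part in more than $r$ interactions, which costs a factor $L^{-r-1}$, or carries a factor $\rho^2$. Both cases are negligible even after summing over all columns, so the transformed series can be truncated.

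Theorem~\ref{T:main} has three limitations. It concerns the sum-of-squares hierarchy, and does not exclude other kinds of proof. It needs $p$ to be a large power of $n$, and we have not optimized this power. Finally, for matrices of large coherence it leaves open the range $k^{3/2}\lesssim n\theta^2\ll k^2$. It would be interesting to know whether some design is much easier to certify than a random one in that range.

\appendix

\section{Proofs of Main Results}\label{S:main}

Below, $c$ and $C$ denote positive constants that may depend on $\eps$.

\begin{proof}[Proof of Theorem~\ref{T:main}]
Put $\mu=\min\{\mu(X),\theta/\sqrt k\}$. Either condition in \eqref{E:hyp} gives $n\mu\le k/(\theta n^{\eps})$. Let $D=C_1d$, with $C_1$ from Lemma~\ref{L:exact}. By Lemma~\ref{L:welch}, $\theta^2\ge ck/n$. Hence $D\le Ck/n^{\eps}\le k/L\le n/2$.

Take $V$ from Proposition~\ref{P:flat} and identify it with $[q]$. Set
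\[
\sigma^2=v(V),\qquad \varphi=L\bigl(\sigma\sqrt D+\mu+\theta D/k\bigr),\qquad \beta=\frac1{L^3\varphi},\qquad \rho=\frac{k}{Lq}.
\]
We have $c/n\le\sigma^2\le4$ by Lemma~\ref{L:welch}, and so $1/n\le\beta\le n/2$. Proposition~\ref{P:moments} therefore applies to the columns in $V$ multiplied by $\sqrt\beta$, with $K=\beta H_{VV}$. Let $\pE$ be the pseudo-expectation that Lemma~\ref{L:exact} builds from the resulting numbers $w_T$. The numbers $\pE u_x^2$ are non-negative and sum to one, so
\[
\pE\|Xu\|_2^2\ge1-\theta+\frac1{k(1+w_\emptyset)}\sum_{x\ne y\in V}H_{xy}\bigl(w_{\{x,y\}}+\delta\bigr),\qquad 0\le\delta\le\rho^2 .
\]
Since $|\beta H_{xy}|\le2L^{-3}\le1$, we have $H_{xy}e^{\beta H_{xy}}\ge H_{xy}+\beta H_{xy}^2/2$. Since $X^\top X$ is positive semidefinite, $\sum_{x,y\in V}H_{xy}\ge-2q$. By Proposition~\ref{P:moments}(b), the sum in the last display is thus at least
\[
(q\rho)^2\bigl(\beta\sigma^2/2-4/q-2e^8n^{-5}\bigr).
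\]
Here $\beta\sigma^2\ge cn^{-2}$ and $|w_\emptyset-1|\le n^{-5}$. Using $\sigma^2\ge c/n$ once more,
\[
\pE\|Xu\|_2^2-1+\theta\ \ge\ \frac{k\sigma^2}{5L^5\varphi}\ \ge\ \frac{ck}{L^6\bigl(\sqrt{nD}+n\mu+n\theta D/k\bigr)} .
\]
Each of the three terms in the last bracket is at most $Ck/(\theta n^{\eps/2})$. The right side is therefore at least $c\theta n^{\eps/5}$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:sharp}]
The upper bounds come from Proposition~\ref{P:upper}. Matrices that are not RIP have $d^*(X)=\infty$, so the lower bound in (i) follows from Theorem~\ref{T:main}. Suppose that $\mu(X)\le n^{-1/2+\eps}$. If $k\ge\theta n^{1/2+2\eps}$, the second condition in \eqref{E:hyp} holds. Otherwise $n^{-4\eps}\Delta<1\le d^*(X)$. Finally, $Q$-random matrices satisfy this coherence bound by \eqref{E:random}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:moments}]
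\emph{Step 1: commuting operators.}
Consider the real inner product space with orthogonal basis $\zeta^m\otimes e_S$, where $\zeta^m$ is a monomial in $\zeta_1,\dots,\zeta_n$ and $S\subseteq[q]$, and where $\|\zeta^m\otimes e_S\|^2=m_1!\cdots m_n!$. Multiplication by $\zeta_i$ is adjoint to $\partial/\partial\zeta_i$. Put $\Omega=1\otimes e_\emptyset$. Let $a_x^*$ send $e_S$ to $e_{S\cup\{x\}}$ if $x\notin S$ and to zero otherwise, and let $a_x$ be its adjoint. Let $N_T$ be the orthogonal projection that keeps the sets $S\supseteq T$.

We work with vectors and operators that are formal power series in commuting real variables $z_x,t_x$, $x\in[q]$. Let $\pi_x$ delete from a series all monomials of degree greater than $r$ in $t_x$. Define
\[
b_x=t_x\ip{Y_x}{\nabla_\zeta},\qquad b_x^*=t_x\ip{Y_x}{\zeta},\qquad \kappa_xe_S=\Bigl(t_x\sum_{y\in S}t_yK_{xy}\Bigr)e_S,
\]
and then
\begin{align*}
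C_x&=a_x^*e^{b_x}e^{\kappa_x/2}, & A_x&=C_x-C_x^*,\\
E_x&=e^{b_x^*}e^{b_x}e^{\kappa_x}, & J_x&=1+z_xC_x-\tfrac12z_x^2\,\pi_xE_x .
\end{align*}
Since $K_{xx}=0$, the operator $\kappa_x$ commutes with $a_x$ and $a_x^*$. Hence
\begin{equation}\label{E:CC}
C_x^2=0,\qquad C_x^*C_x=E_x\,a_xa_x^* .
\end{equation}
For $x\ne y$, put $\chi=t_xt_yK_{xy}$. Then
\[
e^{b_x}e^{b_y^*}=e^{\chi}e^{b_y^*}e^{b_x},\qquad \kappa_xa_y^*=a_y^*(\kappa_x+\chi),\qquad \kappa_xa_y=a_y(\kappa_x-\chi).
\]
Use these relations to put the factors of a product in the order $a$, $e^{b^*}$, $e^{b}$, $e^{\kappa}$. Each of $C_xC_y$, $C_yC_x$, $C_xC_y^*$, $C_y^*C_x$ acquires the scalar $e^{\chi/2}$. Each of $E_xC_y$, $C_yE_x$, $E_xE_y$, $E_yE_x$ acquires $e^{\chi}$. Thus these four pairs commute. The last two pairs still commute if the three exponents in $E_x$, or those in $E_y$, are multiplied by a common scalar. So they also commute after $E_x,E_y$ are replaced by $\pi_xE_x,\pi_yE_y$. In conclusion, the $A_x$ commute with one another, and so do the $J_x$.

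Set $\Psi=\prod_xJ_x\,\Omega$ and $F_T=\ip{\Psi}{N_T\Psi}$.

\medskip
\emph{Step 2: a formal rotation.}
Let $W_0=1$ and, for $x=1,\dots,q$,
\begin{equation}\label{E:W}
W_x=\exp\bigl\{-z_x\,\pi_x(W_{x-1}A_xW_{x-1}^*)\bigr\}\,W_{x-1}.
\end{equation}
The exponent is skew-adjoint, so $W_x^*W_x=W_xW_x^*=1$ by induction. Put $\Phi_T=W_qN_T\Psi$. Then
\begin{equation}\label{E:gram}
\ip{\Phi_T}{\Phi_{T'}}=F_{T\cup T'}.
\end{equation}
Write $\Phi_T=\sum_\alpha z^\alpha\Phi_{T,\alpha}(t)$ and $F_T=\sum_\gamma z^\gamma F_{T,\gamma}(t)$. We claim that
\begin{equation}\label{E:vanish}
t_y^{r+1}\ \text{ divides }\ \Phi_{T,\alpha}\qquad\text{whenever } y\notin T\text{ and }\alpha_y\in\{1,2\}.
\end{equation}

Fix $y\notin T$. Let $\equiv$ denote congruence modulo the ideal generated by $z_y^3$ and $t_y^{r+1}$. Every $\pi_x$ preserves this ideal, and $\pi_y$ is the identity modulo it. Let $W_x'$ be $W_x$ with $z_y=0$. We show that
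\[
W_x\equiv W_x'e^{-z_yA_y}\qquad\text{for all }x\ge y .
\]
For $x=y$, drop $\pi_y$ in \eqref{E:W} to get $W_y\equiv W_{y-1}e^{-z_yA_y}$, and note that $W_y'=W_{y-1}$. For $x>y$, the inductive hypothesis and $A_xA_y=A_yA_x$ give $W_{x-1}A_xW_{x-1}^*\equiv W_{x-1}'A_xW_{x-1}'^*$, and \eqref{E:W} completes the induction.

Next, $N_T\Psi=J_y\Psi'$, where $\Psi'=N_T\prod_{x\ne y}J_x\Omega$ is free of $z_y$ and is supported on sets not containing $y$. By \eqref{E:CC},
\[
e^{z_yA_y}\Psi'\equiv\bigl(1+z_yC_y-\tfrac12z_y^2E_y\bigr)\Psi'\equiv J_y\Psi' .
\]
Hence $\Phi_T\equiv W_q'\Psi'$. The right side is free of $z_y$, which proves \eqref{E:vanish}.

\medskip
\emph{Step 3: truncation.}
By induction on \eqref{E:W}, the coefficient of $z^\alpha$ in $W_q$ is a polynomial in $t$, $\zeta$ and $\nabla_\zeta$ with matrix coefficients. The operator $e^{b_x}$ acts on polynomials as a translation. So each $\Phi_{T,\alpha}(t)$ is an entire function of $t$ with values in a finite-dimensional space, and we may evaluate it at $t=\mathbf 1=(1,\dots,1)$. Define
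\[
\xi_T=\sum_{|\alpha|\le D}\rho^{|\alpha|/2}\Phi_{T,\alpha}(\mathbf 1),\qquad w_T=\sum_{|\gamma|\le D}\rho^{|\gamma|/2}F_{T,\gamma}(\mathbf 1).
\]
Fix $T,T'$ and let $P_{\alpha,\alpha'}(t)=\ip{\Phi_{T,\alpha}(t)}{\Phi_{T',\alpha'}(t)}$, extended bilinearly to complex $t$. By \eqref{E:gram},
\begin{equation}\label{E:error}
|w_{T\cup T'}-\ip{\xi_T}{\xi_{T'}}|\le\sum_{D<|\gamma|\le2D}\rho^{|\gamma|/2}\sum_{\alpha+\alpha'=\gamma}|P_{\alpha,\alpha'}(\mathbf 1)|.
\end{equation}
The vector $\Phi_{T,\alpha}$ is supported on the set $S=\{x:\alpha_x\text{ is odd}\}$, and it vanishes unless $\alpha_x\ge1$ for all $x\in T$. So we need only consider $\gamma$ with even entries and with $\gamma_x\ge2$ on $T\cup T'$. Fix such a $\gamma$, with $1\le\ell=|\gamma|\le2D\le n$. Call $x$ \emph{simple} if $\gamma_x=2$ and $x\notin T\cup T'$. Call the other indices with $\gamma_x>0$ \emph{special}.

\medskip
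\emph{Step 4: expansion into words.}
Expand the exponentials in \eqref{E:W}, the differences $A_x$ and the factors $J_x$. This writes $P_{\alpha,\alpha'}$ as a linear combination of terms $\ip{\Omega}{\mathsf w\Omega}$. Here the \emph{word} $\mathsf w$ is a product of \emph{letters} $C_x,C_x^*,E_x$ and of the projections $N_T,N_{T'}$, in which some consecutive subproducts are enclosed in \emph{brackets} $\pi_x(\cdot)$. Since $W_{x-1}$ has only letters of index less than $x$, every word has the following properties.
\begin{enumerate}
\item[(W1)] The number of letters $C_x,C_x^*$, plus twice the number of letters $E_x$, is $\gamma_x$.
\item[(W2)] Each bracket $\pi_x$ contains exactly one letter of index $x$, and brackets with the same index are disjoint.
\item[(W3)] The letters of index $x$ that lie in no bracket $\pi_x$ are at most one $C_x$ and at most one $C_x^*$. If both occur, $C_x$ acts first.
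\end{enumerate}
The letters in (W3) come from the two copies of $\Psi$.

The absolute values of the coefficients of the words in $W_x$ have generating function $m_x(z)$, where $m_0=1$ and $m_x=\exp(2z_xm_{x-1}^2)\,m_{x-1}$. Set $z_x=1/(16\ell)$ on the support of $\gamma$ and $z_x=0$ elsewhere. While $m_{x-1}\le2$, each of the at most $\ell$ non-trivial steps multiplies it by at most $e^{1/(2\ell)}$. Hence $m_q\le e^{1/2}$. The corresponding function for $\Psi$ is at most $e^{1/16}$. So the absolute values of the coefficients, summed over all words and all $\alpha+\alpha'=\gamma$, total at most $4(16\ell)^\ell$.

By \eqref{E:vanish}, $P_{\alpha,\alpha'}$ is divisible by $t_x^{r+1}$ for every simple $x$. Apply the maximum principle to the quotient, on the polydisc where $|t_x|\le L$ for simple $x$ and $t_x=1$ otherwise. This gains a factor $L^{-r-1}\le n^{-7}$ per simple index. With Lemma~\ref{L:word} below, we obtain
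\begin{align*}
\sum_{\alpha+\alpha'=\gamma}|P_{\alpha,\alpha'}(\mathbf 1)|
&\le4(16e^2\ell)^\ell\prod_{x\text{ simple}}\frac{(r+1)^2}{n^7}\prod_{x\text{ special}}(2n^{2r})^{\gamma_x}\\
&\le4\prod_{x\text{ simple}}n^{-4}\prod_{x\text{ special}}n^{(2r+2)\gamma_x}.
\end{align*}

\medskip
\emph{Step 5: proof of (a).}
Insert this bound in \eqref{E:error}, multiply each term by $n^{|\gamma|-D}\ge1$, and remove the restriction on $|\gamma|$. The sum then factorizes. With $\omega=\rho n^{4r+6}\le1/2$, it is at most
\[
4n^{-D}\prod_{x\in T\cup T'}\Bigl(\sum_{j\ge1}\omega^j\Bigr)\prod_{x\notin T\cup T'}\Bigl(1+\rho n^{-2}+\sum_{j\ge2}\omega^j\Bigr).
\]
The first product is at most one. The second is at most two, because $q\rho n^{-2}\le1/n$ and $q\omega^2\le n^{-6}$.

\medskip
\emph{Step 6: proof of (b).}
We have $F_T=\ip{N_T\Psi}{N_T\Psi}$, with
\[
N_T\Psi=\prod_{x\in T}(z_xC_x)\prod_{x\notin T}J_x\,\Omega .
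\]
Every term of $F_T$ has $\gamma_x=2$ on $T$, so $w_T=0$ if $2|T|>D$. Otherwise, the term with $\gamma=0$ outside $T$ contributes $\rho^{|T|}e^{K(T)}$.

For the other terms, expand this formula directly into words, which again satisfy (W1)--(W3). An index in $T$ has no bracket. An index outside $T$ with $\gamma_x=2$ is simple, has at most one bracket, and contributes coefficients of total absolute value $2$. The only other possibility is $\gamma_x=4$, with two brackets and coefficient $1/4$. By \eqref{E:gram} and \eqref{E:vanish}, $F_{T,\gamma}$ is divisible by $t_x^{r+1}$ for every simple $x$. The maximum principle and Lemma~\ref{L:word} now bound these terms in total by
\[
(e^4\rho)^{|T|}\Bigl\{\bigl(1+2e^4(r+1)n^{-7}\rho+e^8n^{4r}\rho^2\bigr)^q-1\Bigr\}\le n^{-5}(e^4\rho)^{|T|}.\qedhere
\]
\end{proof}

\begin{lemma}\label{L:word}
In the setting above, let $\gamma$ have even entries and $\ell=|\gamma|\le2D$. Let $\mathsf w$ satisfy (W1)--(W3), with $B_1$ brackets of simple index and $B_2$ of special index. Then $\ip{\Omega}{\mathsf w\Omega}$ is an entire function of $t$. If $|t_x|\le L$ for simple $x$ and $t_x=1$ otherwise, then
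\[
|\ip{\Omega}{\mathsf w\Omega}|\le e^{2\ell}(r+1)^{B_1}(2n^{2r})^{B_2}.
\]
\end{lemma}

\begin{proof}
For each bracket $\pi_x$, introduce a new variable $\eta$, replace $t_x$ by $\eta t_x$ everywhere inside the bracket, and erase the bracket. The original value is recovered by truncating at degree $r$ in each new variable and then setting it to one. By Cauchy's formula, this operation is an average against $\sum_{j=0}^r\eta^{-j}$ over a circle centred at zero. We use the circle $|\eta|=1$ for simple indices and $|\eta|=n^{-2}$ for special ones. The kernels are bounded by $r+1$ and $2n^{2r}$ respectively. It remains to show that the word without brackets has value either zero or $e^{G}$, where $G$ is a polynomial with $|G|\le2\ell$ on these circles.

Number the letters $i=1,2,\dots$ in the order in which they act. There are at most $\ell$ of them. Let $x_i$ be the index of letter $i$, let $t^{(i)}$ be the rescaled vector $t$ seen by that letter, and put $c_i=t^{(i)}_{x_i}$. By (W1)--(W3),
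\begin{equation}\label{E:sizes}
\|t^{(i)}\|_\infty\le L,\qquad\sum_{i:\,x_i=x}|c_i|\le2L\quad\text{for every }x .
\end{equation}
Indeed, for special $x$ the sum is at most $2+\ell n^{-2}$.

At each stage the state is a scalar multiple of $e^{\ip{h}{\zeta}}\otimes e_S$, for some $h$ and $S$. The factor $e^{b}$ in letter $i$ multiplies it by $\exp(c_i\ip{Y_{x_i}}{h})$, and the factor $e^{b^*}$ adds $c_iY_{x_i}$ to $h$. Assume that the value is non-zero, and let $S_i$ be the set $S$ just before letter $i$ acts. Then the value is $e^G$, with
\begin{equation}\label{E:G}
G=\sum_{j<i}{}^{\!\prime}\,c_ic_j\ip{Y_{x_i}}{Y_{x_j}}+\sum_i\epsilon_ic_i\sum_{y\in S_i}K_{x_iy}\,t^{(i)}_y .
\end{equation}
Here $\epsilon_i\in\{1/2,1\}$, and the primed sum runs over pairs in which letter $j$ contains $e^{b^*}$ and letter $i$ contains $e^{b}$.

Consider first the pairs with $x_i=x_j$. A simple index has either the single letter $E_x$, or $C_x$ followed by $C_x^*$, so it gives no such pair. For a special index $x$, (W3) shows that at least one letter of the pair lies in a bracket $\pi_x$, so $|c_ic_j|\le n^{-2}$. These pairs contribute at most $\ell^2n^{-2}\cdot n\le\ell$ in absolute value.

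What remains of each of the two sums in \eqref{E:G} has the form $\sum_if_i^\top Kg_i$. The vector $f_i$ is supported on $x_i$, with entry at most $|c_i|$ in modulus. Also $g_1=0$, and $\|g_i\|_\infty\le2L$ by \eqref{E:sizes}. Let $\nu_j$ be the number of coordinates in which $g_{j+1}$ and $g_j$ differ. A coordinate changes only at a letter, or at an end of a bracket, with that index. Hence $\sum_j\nu_j\le3\ell$.

Write the sum as $\sum_{j<i}f_i^\top K(g_{j+1}-g_j)$. Partition the pairs $j<i$ into blocks $I\times I'$, where $I$ and $I'$ are the left and right halves of a dyadic interval. A block contributes $f^\top Kg$, where
\[
f=\sum_{i\in I'}f_i,\qquad g=g_{1+\max I}-g_{\min I}.
\]
We have $\|f\|_\infty\le2L$ and $\|g\|_\infty\le4L$. The union of the two supports has size at most $|I'|+\sum_{j\in I}\nu_j$. It also has size at most $\ell/2\le D$, since it lies in the support of $\gamma$. Splitting into real and imaginary parts,
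\[
|f^\top Kg|\le32L^2\,\|K\|_{\flat,D}\Bigl(|I'|+\sum_{j\in I}\nu_j\Bigr).
\]
The blocks at one dyadic scale thus contribute at most $128\ell/L$. There are two sums and at most $\lceil\log_2n\rceil$ scales, so the total is at most $\ell$. This gives $|G|\le2\ell$.
\end{proof}

\section{Auxiliary Results}\label{S:aux}

\begin{proof}[Proof of Proposition~\ref{P:upper}]
Put $\theta'=\theta d/(5k)$ and $s_U=\prod_{x\in U}s_x$. For $|U|=d$, the matrices $2\theta'I\pm H_{UU}$ are positive semidefinite. So
\[
\sum_{|U|=d}s_U^2\,u_U^\top(2\theta'I\pm H_{UU})u_U
\]
is a sum of squares of degree $2d+2$. The axioms give, in degree at most $d$, that $\sum_{U\supseteq T,\,|U|=d}s_U=\binom{k-|T|}{d-|T|}s_T$. Modulo the axioms, the display therefore equals
\[
2\theta'\binom{k-1}{d-1}\pm\binom{k-2}{d-2}u^\top Hu .
\]
The diagonal entries of $X^\top X-I$ are at most $\theta'$ in modulus, and $\theta'+2\theta'(k-1)/(d-1)\le\theta$. This yields a level $d+1$ certificate. For the second statement, apply \eqref{E:random} with $d=\max\{2,\lceil C_Q'k^2\log(p)/(n\theta^2)\rceil\}$ and $C_Q'=25C_Q^2$.
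\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:flat}]
\emph{Step 1: a stable set of columns.}
Any $k-1$ entries in a row of $H$ have squares summing to at most $\theta^2$. So fewer than $k-1$ entries per row exceed $2\theta/\sqrt k$ in modulus, an observation also used by \citet{KM26}. A greedy choice gives at least $p/k$ columns among which $|H_{xy}|\le2\mu$. If $C_0$ is large enough, we may keep a set $P$ of exactly $q^{6+4\lceil40/\eps\rceil}$ of them.

Put $\alpha=q^{-4}$. As long as some $P'\subseteq P$ has $|P'|\ge\alpha|P|$ and $v(P')>Lv(P)$, replace $P$ by $P'$. By Lemma~\ref{L:welch} this happens at most $40/\eps$ times. The final set has $q^6\le|P|\le n^{C}$. Put $m=\lceil\alpha|P|\rceil$ and $\sigma_1^2=4Lv(P)$.

A \emph{signed set} is a set $S\subseteq P$ of size $m$ with signs $(\epsilon_x)_{x\in S}$. For $y\in P$, define
\[
h_S(y)=\frac1m\sum_{x\in S}\epsilon_xH_{xy},\qquad v_S(y)=\frac1m\sum_{x\in S}H_{xy}^2 .
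\]
Fewer than $m$ columns have $v_S(y)>\sigma_1^2$. Otherwise a set $S'$ of $m$ such columns would give $v(S\cup S')>Lv(P)$. Next, let $B$ be any set of $\lfloor k/2\rfloor$ columns. Averaging over the subsets $A\subseteq S$ of the same size, and using $\|H_{AB}\|_{\mathrm{op}}\le2\theta$, gives $\sum_{y\in B}|h_S(y)|\le2\theta$. So fewer than $k$ columns have $|h_S(y)|>6\theta/k$. Altogether,
\begin{equation}\label{E:typical}
v_S(y)\le\sigma_1^2\ \text{ and }\ |h_S(y)|\le6\theta/k\quad\text{for all but }2\alpha|P|\text{ columns }y\in P .
\end{equation}

\medskip
\emph{Step 2: fingerprints.}
Let $\lambda=\lceil\log^2n\rceil$ and, for $j\ge1$,
\[
\tau_j=\sigma_1\sqrt{\lambda/j}+\mu\lambda/j+6\theta/k .
\]
For a sequence $F$ of $j$ signed columns of $P$, define the averages $h_F$ and $v_F$ as above, and let
\[
\cC(F)=\bigl\{y\in P:\ |h_F(y)|>\tau_j\ \text{ or }\ v_F(y)>2\sigma_1^2+\mu^2\lambda/j\bigr\}.
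\]
Given a signed set $S$, draw the $j$ terms of $F$ from it independently. By Bernstein's inequality, with probability at least $1-4|P|e^{-\lambda/10}>0$, every $y\in P$ satisfies
\[
|h_F(y)-h_S(y)|\le\sqrt{\frac{v_S(y)\lambda}{j}}+\frac{\mu\lambda}{j},\qquad |v_F(y)-v_S(y)|\le\frac{v_S(y)}2+\frac{\mu^2\lambda}{j}.
\]
Fix such an $F$. By \eqref{E:typical}, $|\cC(F)|\le2\alpha|P|$. If $y\notin\cC(F)$, then $v_S(y)\le4\sigma_1^2+4\mu^2\lambda/j$, and hence $|h_S(y)|\le4\tau_j$.

\medskip
\emph{Step 3: sampling.}
Put $g=\lambda^3(\sigma_1\sqrt D+\mu+\theta D/k)$. For a collection $A$ of columns with signs $a$, let
\[
Z(A,a)=\Bigl\{x\in P:\ \Bigl|\sum_{y\in A}a_yH_{xy}\Bigr|>g\Bigr\}.
\]
Let $V$ consist of $q$ independent uniform draws from $P$. Each of the following holds with probability tending to one.
\begin{enumerate}
\item[(i)] The draws are distinct and $v(V)\ge v(P)/2$. Indeed, $v(V)$ has mean $(1-1/q)v(P)\ge c/n$ and variance $O(1/q)$.
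\item[(ii)] For every $j$ and every $F$ of length $j$ with $|\cC(F)|\le2\alpha|P|$, fewer than $j\lambda$ draws lie in $\cC(F)$. The failure probability is at most $\sum_{j\ge1}(2|P|)^j(2\alpha q)^{j\lambda}$.
\item[(iii)] For every non-empty collection $A$ of draws and all signs $a$ with $|Z(A,a)|\le\alpha|P|$, at most $|A|/2$ of the other draws lie in $Z(A,a)$. Conditioning on the draws in $A$ bounds the failure probability by $\sum_{i\ge1}(2q)^i(\alpha q)^{i/2}$.
\end{enumerate}
Fix $V$ with these three properties.

By (ii) and Step 2, for every signed set $S$ and every $j$, fewer than $j\lambda$ columns of $V$ have $|h_S(y)|>4\tau_j$. Also $|h_S(y)|\le2\mu$ always. Taking $j=\lfloor i/\lambda\rfloor$ when $i\ge\lambda$, we see that the $i$th largest value of $|h_S|$ on $V$ is at most
\[
4\bigl(\sigma_1\lambda\sqrt{2/i}+2\mu\lambda^2/i+6\theta/k\bigr).
\]
Summing over $i$ gives $\sum_{y\in A}|h_S(y)|\le g$ for all $A\subseteq V$ with $|A|\le D$. It follows that $|Z(A,a)|<m$ for all such $A$ and all signs $a$. Otherwise $m$ elements of $Z(A,a)$, suitably signed, would form a set $S$ with $\sum_{y\in A}a_yh_S(y)>g$. Thus (iii) applies whenever $|A|\le D$.

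\medskip
\emph{Step 4: halving.}
For disjoint $A,B\subseteq V$ of size at most $D$, let $N(A,B)$ be the maximum of $a^\top H_{AB}f$ over sign vectors $a,f$. This quantity is symmetric in $A$ and $B$. Take a maximizing $a$ and put $B'=B\cap Z(A,a)$. Then
\[
N(A,B)\le g|B|+N(B',A),\qquad|B'|\le|A|/2 .
\]
Iterating until one set is empty gives $N(A,B)\le g(|B|+2|A|)$. Finally, let $U\subseteq V$ with $|U|\le D$, let $a,f\in[-1,1]^U$, and let $A$ be a uniformly random subset of $U$. Since $H$ has zero diagonal,
\[
a^\top H_{UU}f=4\,\mathbb E\bigl[a_A^\top H_{A,U\setminus A}\,f_{U\setminus A}\bigr]\le8g|U| .
\]
By (i), $\sigma_1\le3\sqrt{Lv(V)}$. As $24\lambda^3\le\sqrt L$, the proposition follows.
\end{proof}

The next lemma is the standard bound of \citet{Wel74}.

\begin{lemma}\label{L:welch}
Let $X\in\RIP_{n,p}(k,\theta)$ with $k\ge2$, $\theta\le0.99$ and $p\ge n^2$. For large $n$, every set $P$ of at least $n^2$ columns has $c/n\le v(P)\le4$. Moreover $\theta^2\ge ck/n$.
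\end{lemma}

\begin{proof}
The squared column norms lie in $[0.01,2]$. The Gram matrix of $P$ has rank at most $n$, so its squared Frobenius norm is at least $(|P|/100)^2/n$. Its diagonal contributes at most $4|P|$. This proves the first statement. For $|U|=k$ we have $\|H_{UU}\|_F^2\le k\theta^2$, and averaging over $U$ gives $(k-1)v([p])\le\theta^2$.
\end{proof}

The last lemma removes the error in Proposition~\ref{P:moments}(a) and enforces the axioms exactly. It uses two published results. Write $(t)_i=t(t-1)\cdots(t-i+1)$.
\begin{itemize}
\item \citep{Gri01} If $2d\le M$ and $t$ is a real number with $d-1<t<M-d+1$, then the matrix with entries $(t)_{|I\cup I'|}/(M)_{|I\cup I'|}$, indexed by subsets of $[M]$ of size at most $d$, is positive semidefinite.
\item \citep{DS02} A real symmetric matrix polynomial of degree at most $2d$ in one variable $\tau$ that is positive semidefinite on $[-1,1]$ equals $R_0^\top R_0+(1-\tau^2)R_1^\top R_1$, for some real, possibly rectangular, matrix polynomials $R_0,R_1$ of degree at most $d$.
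\end{itemize}

\begin{lemma}\label{L:exact}
There is an integer $C_1=C_1(\eps)\ge4$ with the following property. Let $d\ge1$, $D=C_1d\le k/L$, $k\le n$, $p\ge q+2k$ and $\rho=k/(Lq)$, and let $(w_T)$ be given by Proposition~\ref{P:moments}. Then there are $\delta\in[0,\rho^2]$ and a level $d$ pseudo-expectation such that
\[
\pE u_xu_y=\frac{w_{\{x,y\}}+\delta}{k(1+w_\emptyset)}\quad\text{for distinct }x,y\in[q],
\]
and $\pE u_xu_y=0$ for all other distinct $x,y$.
\end{lemma}

\begin{proof}
Let $j$ be the least power of two with $L^j\ge q^{13d}$. By \eqref{E:param}, $j\le Cd$, so we may choose $C_1$ such that $n^D\ge q^{2j+13d}$. In particular $2j$ and $2d$ are at most $D$.

We work with polynomials in $s_1,\dots,s_q$ modulo $s_x^2=s_x$. Let $\|f\|_1$ be the sum of the absolute values of the coefficients of the multilinear form of $f$. This norm is submultiplicative. Define $\cL(s_T)=w_T$. Proposition~\ref{P:moments} gives
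\begin{equation}\label{E:almost}
\cL(f^2)\ge-8n^{-D}\|f\|_1^2\quad\text{for all }f,\qquad|w_T|\le2(e^4\rho)^{|T|}.
\end{equation}

Put $\tau=(2/k)\sum_{x\le q}s_x$, so that $\|\tau\|_1\le q$. Let $Z$ be binomial with parameters $q$ and $e^4\rho$. In a product of $2j$ indicators, each index is either new or repeats an earlier one, so $\mathbb EZ^{2j}\le(e^4q\rho+2j)^{2j}\le(56k/L)^{2j}$. Since $\tau$ has non-negative coefficients, \eqref{E:almost} gives
\[
|\cL(\tau^{2j}f^2)|\le2\|f\|_1^2\,\mathbb E(2Z/k)^{2j}\le2L^{-j}\|f\|_1^2 .
\]
Iterating $1-\tau^2=\frac12(1-\tau^2)^2+\frac12(1-\tau^4)$ yields
\[
1-\tau^2=\sum_{i=1}^{\log_2j}2^{-i}\bigl(1-\tau^{2^i}\bigr)^2+\frac{1-\tau^{2j}}{j}.
\]
Multiplying by $f^2$ and using \eqref{E:almost} again,
\[
\cL\bigl((1-\tau^2)f^2\bigr)\ge-\bigl(32q^{2j}n^{-D}+2L^{-j}\bigr)\|f\|_1^2\ge-34q^{-13d}\|f\|_1^2 .
\]

Let $\mathbb E_0$ be the expectation for a uniformly random point of $\{0,1\}^q$ with at most $2d$ ones. There are at most $q^{3d}$ such points, and $1-\tau^2\ge1/2$ at each of them. If $\deg f\le2d$, M\"obius inversion gives $\|f\|_1\le q^{6d}\,\mathbb E_0|f|$, and so $\mathbb E_0f^2\ge q^{-12d}\|f\|_1^2$. Therefore $\cL'=(\cL+\mathbb E_0)/(1+w_\emptyset)$ satisfies $\cL'(1)=1$ and
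\begin{equation}\label{E:local}
\cL'(f^2)\ge0,\qquad\cL'\bigl((1-\tau^2)f^2\bigr)\ge0\qquad\text{whenever }\deg f\le2d .
\end{equation}
For $x\ne y$, the number $\delta=\mathbb E_0s_xs_y$ does not depend on the pair, and $\delta\le(2d/q)^2\le\rho^2$.

We now fill the support up to size exactly $k$, using $2k$ further Boolean variables $s'$. Put $t=k-\sum_{x\le q}s_x=k(1-\tau/2)$ and define
\[
\cL''(s_Ts'_I)=\cL'\bigl(s_T\,(t)_{|I|}/(2k)_{|I|}\bigr).
\]
For $|I|=i<2k$ we have $i\,(t)_i/(2k)_i+(2k-i)(t)_{i+1}/(2k)_{i+1}=t\,(t)_i/(2k)_i$. Hence $\cL''$ vanishes on the multiples of $\sum s+\sum s'-k$ of degree at most $2d$.

Let $f=\sum_If_I(s)s'_I$ have degree at most $d$. Then $\cL''(f^2)=\cL'\bigl(\sum_{I,I'}f_IB_{II'}(\tau)f_{I'}\bigr)$, where $B$ is Grigoriev's matrix with $M=2k$. Its entries have degree at most $2d$ in $\tau$. It is positive semidefinite for $|\tau|\le1$, since then $t\in[k/2,3k/2]$. The representation of Dette and Studden and \eqref{E:local} give $\cL''(f^2)\ge0$.

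Finally, put $u_x=s_x/\sqrt k$ for $x\le q$. Assign the variables $s'$ to the next $2k$ columns, and there put $u_x=\pm s'_x/\sqrt k$ with independent uniform signs. Put $u_x=s_x=0$ on the remaining columns. Define $\pE$ by making this substitution, applying $\cL''$ and averaging over the signs. All the axioms \eqref{E:axioms} hold, and the second moments are as stated.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Bandeira et al.(2013)]{BDMS13}Bandeira, A. S., Dobriban, E., Mixon, D. G. and Sawin, W. F. (2013) Certifying the restricted isometry property is hard. \emph{IEEE Trans. Inform. Theory}, \textbf{59}, 3448--3450.
\bibitem[Barak et al.(2019)]{BHKKMP19}Barak, B., Hopkins, S., Kelner, J., Kothari, P. K., Moitra, A. and Potechin, A. (2019) A nearly tight sum-of-squares lower bound for the planted clique problem. \emph{SIAM J. Comput.}, \textbf{48}, 687--735.
\bibitem[Bourgain et al.(2011)]{BDFKK11}Bourgain, J., Dilworth, S., Ford, K., Konyagin, S. and Kutzarova, D. (2011) Explicit constructions of RIP matrices and related problems. \emph{Duke Math. J.}, \textbf{159}, 145--185.
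\bibitem[Cand\`es and Tao(2005)]{CT05}Cand\`es, E. J. and Tao, T. (2005) Decoding by linear programming. \emph{IEEE Trans. Inform. Theory}, \textbf{51}, 4203--4215.
\bibitem[Dette and Studden(2002)]{DS02}Dette, H. and Studden, W. J. (2002) Matrix measures, moment spaces and Favard's theorem for the interval $[0,1]$ and $[0,\infty)$. \emph{Linear Algebra Appl.}, \textbf{345}, 169--193.
\bibitem[Ding et al.(2021)]{DKWB21}Ding, Y., Kunisky, D., Wein, A. S. and Bandeira, A. S. (2021) The average-case time complexity of certifying the restricted isometry property. \emph{IEEE Trans. Inform. Theory}, \textbf{67}. arXiv:2005.11270.
\bibitem[d'Orsi et al.(2020)]{DKNS20}d'Orsi, T., Kothari, P. K., Novikov, G. and Steurer, D. (2020) Sparse PCA: algorithms, adversarial perturbations and certificates. \emph{Proc. 61st IEEE FOCS}. arXiv:2011.06585.
\bibitem[Feige and Krauthgamer(2003)]{FK03}Feige, U. and Krauthgamer, R. (2003) The probable value of the Lov\'asz--Schrijver relaxations for maximum independent set. \emph{SIAM J. Comput.}, \textbf{32}, 345--370.
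\bibitem[Grigoriev(2001)]{Gri01}Grigoriev, D. (2001) Complexity of Positivstellensatz proofs for the knapsack. \emph{Comput. Complexity}, \textbf{10}, 139--154.
\bibitem[Kleitman and Winston(1982)]{KW82}Kleitman, D. J. and Winston, K. J. (1982) On the number of graphs without 4-cycles. \emph{Discrete Math.}, \textbf{41}, 167--172.
\bibitem[Koiran and Zouzias(2014)]{KZ14}Koiran, P. and Zouzias, A. (2014) Hidden cliques and the certification of the restricted isometry property. \emph{IEEE Trans. Inform. Theory}, \textbf{60}, 4999--5006.
\bibitem[K\"ummerle and Mixon(2026)]{KM26}K\"ummerle, C. and Mixon, D. G. (2026) Explicit restricted isometries with $k=m^{2/3-o(1)}$. arXiv:2611.14475.
\bibitem[Ma and Wigderson(2015)]{MW15}Ma, T. and Wigderson, A. (2015) Sum-of-squares lower bounds for sparse PCA. \emph{Advances in Neural Information Processing Systems}, \textbf{28}. arXiv:1507.06370.
\bibitem[Pisier(1981)]{Pis81}Pisier, G. (1981) Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.
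\bibitem[Potechin and Rajendran(2020)]{PR20}Potechin, A. and Rajendran, G. (2020) Machinery for proving sum-of-squares lower bounds on certification problems. arXiv:2011.04253.
\bibitem[Schrieffer and Wolff(1966)]{SW66}Schrieffer, J. R. and Wolff, P. A. (1966) Relation between the Anderson and Kondo Hamiltonians. \emph{Phys. Rev.}, \textbf{149}, 491--492.
\bibitem[Wang, Berthet and Plan(2016)]{WBP16}Wang, T., Berthet, Q. and Plan, Y. (2016) Average-case hardness of RIP certification. \emph{Advances in Neural Information Processing Systems}, \textbf{29}. arXiv:1605.09646.
\bibitem[Welch(1974)]{Wel74}Welch, L. R. (1974) Lower bounds on the maximum cross correlation of signals. \emph{IEEE Trans. Inform. Theory}, \textbf{20}, 397--399.
\end{thebibliography}
\end{document}
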